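\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{corollary*}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\VEC}{\mathrm{vec}}
\newcommand{\Cov}{\mathrm{Cov}}
\renewcommand{\hat}{\widehat}

\begin{document}

\title{A short proof of consistent rank selection in two-stage dimension reduction and application to its iterative implementation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multilinear principal component analysis (MPCA) compresses a sample of images by projecting their columns and rows onto two subspaces of low dimension. In the two-stage dimension reduction (2SDR) method of Chung et al., these dimensions are chosen by minimizing Stein's unbiased risk estimate, and their main theorem states that the choice is consistent. We give a short, self-contained proof of this theorem. The law of large numbers and a dimension count replace the asymptotic theory of MPCA eigenvectors on which the original proof rests. The argument needs only second moments, allows repeated eigenvalues, and yields almost sure convergence. It also applies when the noise variance is estimated and the MPCA iteration is stopped after any number of sweeps.
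\end{abstract}

\noindent\textbf{\textit{Keywords---}} Multilinear Principal Component Analysis, Rank Selection, Stein's Unbiased Risk Estimate, Strong Consistency.

\section{Introduction}

Cryogenic electron microscopy (cryo-EM) produces large samples of very noisy images, which are usually reduced in dimension before they are clustered. Principal component analysis (PCA) of the vectorized images is expensive, because the order of the covariance matrix is the number of pixels. Chung et al.\ \cite{Chung} therefore proposed two-stage dimension reduction (2SDR), which compresses each image to a small matrix by multilinear PCA (MPCA) and then applies PCA to the small matrices. Their main theorem \cite[Section 2.1]{Chung} says that the rank pair selected in the first stage equals the true one with probability tending to 1.

We give a simpler proof of this theorem. Section 1.1 describes the MPCA model and its estimation, Section 1.2 describes the selection criterion and the existing proof, and Section 1.3 reviews related ideas for PCA and factor models. Section 2 contains the theorem and the new proof. In Section 3 we apply the same argument to the estimates that are computed in practice, and Section 4 discusses the assumptions.

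\subsection{The MPCA model and its estimation}

Let $X,X_1,X_2,\dots$ be i.i.d.\ $p\times q$ random matrices. As in \cite{Chung}, all dimensions stay fixed as the sample size $n$ grows. The MPCA model with true rank pair $(p_0^*,q_0^*)$, where $p_0^*,q_0^*\ge1$, is
\begin{equation}\label{model}
X=M+AUB^\top+\cE .
\end{equation}
Here $M$ is the mean, and $A\in\R^{p\times p_0^*}$ and $B\in\R^{q\times q_0^*}$ are nonrandom with orthonormal columns. The random matrices $U$ and $\cE$ are independent, with zero means and finite second moments, and $\Cov(\VEC(\cE))=\sigma^2I_{pq}$ with $\sigma^2>0$, where $\VEC$ stacks the columns of a matrix. Chung et al.\ take $\VEC(U)$ to be a low-rank random vector plus an independent error with covariance matrix $cI$. We need only the following consequence for $\Sigma_U=\Cov(\VEC(U))$:
\begin{equation}\label{floor}
\text{all eigenvalues of $\Sigma_U$ lie in $[c,\kappa]$, where $0<c\le\kappa<\infty$.}
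\end{equation}
The upper bound is no restriction, since $\kappa$ can be the largest eigenvalue.

Let $Y_k=X_k-\overline X$. Throughout, $G$ (respectively, $H$) denotes a matrix with $p$ (respectively, $q$) rows and orthonormal columns, a unit vector being a special case. Define
\[
R(H)=\frac1n\sum_{k=1}^nY_kHH^\top Y_k^\top,\qquad
C(G)=\frac1n\sum_{k=1}^nY_k^\top GG^\top Y_k .
\]
The sample variance retained by the pair $(G,H)$ is
\begin{equation}\label{V}
V(G,H)=\frac1n\sum_{k=1}^n\|G^\top Y_kH\|_F^2
=\mathrm{tr}\{G^\top R(H)G\}=\mathrm{tr}\{H^\top C(G)H\}.
\end{equation}
2SDR fits the model once, at a working rank pair $(p_u,q_u)$ with $p_u\le p$ and $q_u\le q$, using the least squares estimate $(\hat A_u,\hat B_u)$ of Ye \cite{Ye}; see also Hung et al.\ \cite[Section 2.1]{Hung}. This estimate maximizes $V(G,H)$ over $G$ with $p_u$ columns and $H$ with $q_u$ columns. Since $V$ depends only on the two column spaces, \eqref{V} allows the columns to be chosen as leading eigenvectors:
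\[
\hat A_u=(\hat a_1,\dots,\hat a_{p_u}),\qquad
\hat B_u=(\hat b_1,\dots,\hat b_{q_u}).
\]
Here $\hat a_1,\dots,\hat a_p$ is an orthonormal eigenbasis of $R(\hat B_u)$ with eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_p\ge0$, and $\hat b_1,\dots,\hat b_q$ is an orthonormal eigenbasis of $C(\hat A_u)$ with eigenvalues $\hat\xi_1\ge\dots\ge\hat\xi_q\ge0$. If the maximizer or the eigenbases are not unique, any measurable choice may be made.

\subsection{Rank selection for MPCA}

Tu et al.\ \cite{Tu} derived Stein's unbiased risk estimate (SURE) for MPCA, and Chung et al.\ \cite{Chung} evaluate it on truncations of the single fit above. For $p_0\le p_u$ and $q_0\le q_u$, let $\hat A_{p_0}=(\hat a_1,\dots,\hat a_{p_0})$, $\hat B_{q_0}=(\hat b_1,\dots,\hat b_{q_0})$ and $\hat U_k=\hat A_{p_0}^\top Y_k\hat B_{q_0}$. The selected pair $(\hat p_0,\hat q_0)$ minimizes
\begin{align}
S_n(p_0,q_0;\sigma^2)={}&\frac1n\sum_{k=1}^n\|X_k-\hat A_{p_0}\hat U_k\hat B_{q_0}^\top\|_F^2\notag\\
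&+\frac{2\sigma^2}{n}\bigl\{pq+(n-1)p_0q_0+D_n(p_0,q_0)\bigr\}-pq\sigma^2\label{SURE}
\end{align}
over these candidates, where
\begin{equation}\label{D}
D_n(p_0,q_0)=\sum_{i=1}^{p_0}\sum_{\ell=p_0+1}^{p}\frac{\hat\lambda_i+\hat\lambda_\ell}{\hat\lambda_i-\hat\lambda_\ell}
+\sum_{j=1}^{q_0}\sum_{\ell=q_0+1}^{q}\frac{\hat\xi_j+\hat\xi_\ell}{\hat\xi_j-\hat\xi_\ell}\ \ge 0 .
\end{equation}
A fraction with zero denominator is read as $+\infty$; any nonnegative value would serve equally well below.

The only earlier proof of the consistency of $(\hat p_0,\hat q_0)$ that we know is the one in \cite{Chung}. It splits the difference between two values of \eqref{SURE} into three terms. Two of these are expanded using the $\sqrt n$-consistency of the MPCA eigenvectors, and one of the expansions is bounded by von Neumann's trace inequality. The sums \eqref{D} are then compared separately for ranks that are too large and too small. The $\sqrt n$-consistency is cited from Hung et al.\ \cite{Hung}, who obtain it by the delta method from a central limit theorem for the sample covariance matrix. Their result assumes simple leading eigenvalues and working ranks not exceeding the true ranks \cite[Theorem 3.1 and Corollary 3.3]{Hung}. The proof in Section 2 uses none of these results and treats all wrong rank pairs at once.

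\subsection{Related work on PCA and factor models}

In regression with an orthogonal design, the $C_p$ criterion of Mallows \cite{Mallows} keeps a coordinate exactly when its contribution to the fit exceeds twice the noise variance. Ulfarsson and Solo \cite{US} used SURE to select the rank in PCA. Virta et al.\ \cite[equation (5)]{Virta} consider the form that this criterion takes when its sum of eigenvalue ratios is dropped, which amounts to the same threshold rule. Part (c) of our proof is a version of this rule with two indices. The sign of the terms in \eqref{D}, which we use there, is also used in \cite{Chung}.

Hung et al.\ \cite[Proposition 2.5]{Hung} show that over-specified population MPCA subspaces contain the true ones. We need only the much weaker fact that the fitted subspaces do not become orthogonal to the true ones. The idea that a projection can be useful without being consistent, as long as it does not annihilate the loadings, underlies the diversified projections of Fan and Liao \cite{FL} and their extension to matrix factor models by He et al.\ \cite{He}, in settings of growing dimension. The dimension count in part (b) is the classical one from the Courant--Fischer theorem. For other ways of selecting a multilinear rank, see Gerard and Hoff \cite{GH}, who apply SURE to the higher-order singular value decomposition, and Radoji\v{c}i\'c et al.\ \cite{Rad}, who prove consistency of a data augmentation estimator.

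\section{Consistency of rank selection in the first stage of 2SDR}

In the bases $\hat a_i$ and $\hat b_j$, a centered image has the $p\times q$ table of coordinates $\hat a_i^\top Y_k\hat b_j$, and a rank pair selects an upper left rectangle of this table. The criterion \eqref{SURE} credits each selected cell with its sample variance and charges it about $2\sigma^2$. We shall see that the variance is asymptotically at least $c+\sigma^2$ inside the true rectangle and equal to $\sigma^2$ outside it. The condition $c>\sigma^2$ places the charge strictly between these two levels.

\begin{theorem*}
Assume \eqref{model} and \eqref{floor} with $c>\sigma^2$, and let $p_u\ge p_0^*$ and $q_u\ge q_0^*$. With probability 1, $(p_0^*,q_0^*)$ is the unique minimizer of \eqref{SURE} for all sufficiently large $n$. In particular, $\mathrm P(\hat p_0=p_0^*\text{ and }\hat q_0=q_0^*)\to1$ as $n\to\infty$.
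\end{theorem*}

\begin{proof}
The proof rests on one two-sided bound for $V$. We use it to show that (a) the fitted subspaces overlap the true ones, (b) any such overlap forces the leading eigenvectors into the true subspaces, and (c) every cell wrongly kept or wrongly dropped increases the criterion.

Measure overlap by
\[
\alpha(G)=\|A^\top G\|_F^2\le p_0^*,\qquad \beta(H)=\|B^\top H\|_F^2\le q_0^* .
\]
By the strong law of large numbers, almost surely
\[
\hat\Sigma=\frac1n\sum_{k=1}^n\VEC(Y_k)\VEC(Y_k)^\top\ \longrightarrow\
\Sigma=(B\otimes A)\Sigma_U(B\otimes A)^\top+\sigma^2I_{pq}.
\]
Fix a sample path on which this holds. For unit vectors $x\in\R^p$ and $y\in\R^q$, the unit vector $z=y\otimes x$ satisfies $V(x,y)=z^\top\hat\Sigma z$ and $\|(B\otimes A)^\top z\|^2=\alpha(x)\beta(y)$. By \eqref{floor}, $z^\top\Sigma z-\sigma^2$ lies between $c\,\alpha(x)\beta(y)$ and $\kappa\,\alpha(x)\beta(y)$. Summing over the $s$ columns $x$ of $G$ and the $t$ columns $y$ of $H$ gives
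\begin{equation}\label{key}
c\,\alpha(G)\beta(H)-o(1)\ \le\ V(G,H)-st\sigma^2\ \le\ \kappa\,\alpha(G)\beta(H)+o(1).
\end{equation}
The error terms are at most $pq\|\hat\Sigma-\Sigma\|_F$ for all $G$ and $H$, so \eqref{key} applies also to matrices that depend on the data.

\medskip
(a) Extend $A$ and $B$ to matrices $G^*$ and $H^*$ with $p_u$ and $q_u$ orthonormal columns, so that $\alpha(G^*)=p_0^*$ and $\beta(H^*)=q_0^*$. Since $V(\hat A_u,\hat B_u)\ge V(G^*,H^*)$, \eqref{key} gives $\kappa\,\alpha(\hat A_u)\beta(\hat B_u)\ge c\,p_0^*q_0^*-o(1)$. As $\alpha$ and $\beta$ are bounded,
\begin{equation}\label{overlap}
\liminf_{n\to\infty}\alpha(\hat A_u)>0,\qquad \liminf_{n\to\infty}\beta(\hat B_u)>0 .
\end{equation}

\medskip
(b) Let $i>p_0^*$. Since $A$ has only $p_0^*$ columns, the span of $\hat a_1,\dots,\hat a_i$ contains a unit vector $x$ with $\alpha(x)=0$. Every unit vector in this span satisfies $V(x,\hat B_u)=x^\top R(\hat B_u)x\ge\hat\lambda_i=V(\hat a_i,\hat B_u)$. Hence, by \eqref{key},
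\[
c\,\alpha(\hat a_i)\beta(\hat B_u)-o(1)\ \le\ \hat\lambda_i-q_u\sigma^2\ \le\ V(x,\hat B_u)-q_u\sigma^2\ \le\ o(1).
\]
Thus $\hat\lambda_i\to q_u\sigma^2$ and, by \eqref{overlap}, $\alpha(\hat a_i)\to0$ for every $i>p_0^*$.

The numbers $\alpha(\hat a_1),\dots,\alpha(\hat a_p)$ are each at most 1 and sum to $\|A\|_F^2=p_0^*$, so the first $p_0^*$ of them must tend to 1. For $i\le p_0^*$, \eqref{key} then shows that $\hat\lambda_i$ is bounded and at least $q_u\sigma^2+c\,\beta(\hat B_u)-o(1)$. The fractions in the first sum of $D_n(p_0^*,q_0^*)$ therefore have bounded numerators, and their denominators are eventually bounded away from 0. Repeating the argument with rows and columns interchanged, we obtain
\begin{equation}\label{align}
\alpha(\hat a_i)\to\mathbf 1\{i\le p_0^*\},\qquad
\beta(\hat b_j)\to\mathbf 1\{j\le q_0^*\},\qquad
D_n(p_0^*,q_0^*)=O(1).
\end{equation}

\medskip
(c) Let $T=\{(i,j):i\le p_0,\ j\le q_0\}$, and let $T^*$ be the corresponding rectangle for $(p_0^*,q_0^*)$. Expanding the square and using $\sum_k\hat U_k=0$ shows that the first term of \eqref{SURE} equals $n^{-1}\sum_k\|X_k\|_F^2-V(\hat A_{p_0},\hat B_{q_0})$. Hence
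\begin{equation}\label{cells}
S_n(p_0,q_0;\sigma^2)=K_n-\sum_{(i,j)\in T}w_{ij}+\frac{2\sigma^2}{n}D_n(p_0,q_0),
\end{equation}
where $w_{ij}=V(\hat a_i,\hat b_j)-2\sigma^2(n-1)/n$ and $K_n$ does not depend on $(p_0,q_0)$. By \eqref{key} and \eqref{align},
\begin{equation}\label{signs}
w_{ij}\ge c-\sigma^2-o(1)\ \text{ on }T^*,\qquad
w_{ij}=-\sigma^2+o(1)\ \text{ off }T^* .
\end{equation}
Suppose $T\ne T^*$, so that at least one of $T^*\setminus T$ and $T\setminus T^*$ is nonempty. Since $D_n(p_0,q_0)\ge0$ and $D_n(p_0^*,q_0^*)=O(1)$,
\begin{align*}
S_n(p_0,q_0;\sigma^2)-S_n(p_0^*,q_0^*;\sigma^2)
&\ge\sum_{T^*\setminus T}w_{ij}-\sum_{T\setminus T^*}w_{ij}-O(n^{-1})\\
&\ge\min(c-\sigma^2,\sigma^2)-o(1).
\end{align*}
This is positive for large $n$, and there are finitely many candidates. The first assertion follows, and it implies the second.
\end{proof}

\section{Application to the implementation of 2SDR}

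In practice $\sigma^2$ is replaced by an estimate, and $V$ is maximized by Ye's alternating iteration, which need not reach a global maximum. Start from a $p\times p_u$ matrix $G_0$ with orthonormal columns, which may depend on the data. For $m=1,2,\dots$, let $H_m$ consist of $q_u$ leading eigenvectors of $C(G_{m-1})$, and let $G_m$ consist of $p_u$ leading eigenvectors of $R(H_m)$. Stop at any $m\ge1$, which may also depend on the data and on $n$. Form the criterion \eqref{SURE} with $(\hat\lambda_i,\hat a_i)$ taken from $R(H_m)$ and $(\hat\xi_j,\hat b_j)$ taken from $C(G_{m-1})$. Because global maximality entered the proof only through \eqref{overlap}, we obtain the following.

\begin{corollary*}
Assume \eqref{model} and \eqref{floor}, and let $p_u\ge p_0^*$ and $q_u\ge q_0^*$. Form the criterion either from the maximizer of Section 1.1, or from the stopped iteration with $\liminf_n\|A^\top G_0\|_F>0$ almost surely. Let $J$ be a compact subinterval of $(\sigma^2/2,(c+\sigma^2)/2)$. With probability 1, for all sufficiently large $n$, $(p_0^*,q_0^*)$ is the unique minimizer of $S_n(p_0,q_0;\tau)$ for every $\tau\in J$.
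\end{corollary*}

\begin{proof}
By \eqref{V}, each update maximizes $V$ in one argument with the other held fixed. Hence $V(G_{m-1},H_m)\ge V(G_0,H_1)\ge V(G_0,H^*)$, and \eqref{key} gives
\[
\kappa\,\alpha(G_{m-1})\beta(H_m)\ge c\,\alpha(G_0)\,q_0^*-o(1)
\]
uniformly in $m$. So \eqref{overlap} holds for $(G_{m-1},H_m)$, and part (b), with this pair in place of $(\hat A_u,\hat B_u)$, yields \eqref{align}. Parts (a) and (b) did not use $c>\sigma^2$, so \eqref{align} holds for the maximizer as well.

In part (c), replacing $\sigma^2$ by $\tau$ in the criterion changes the constants $c-\sigma^2$ and $-\sigma^2$ in \eqref{signs} to $c+\sigma^2-2\tau$ and $\sigma^2-2\tau$. The final lower bound becomes $\min(c+\sigma^2-2\tau,\,2\tau-\sigma^2)-o(1)$, uniformly in $\tau\in J$, and this minimum is bounded away from 0 on $J$.
\end{proof}

If $c>\sigma^2$, then $J$ can be taken to be a neighborhood of $\sigma^2$. The probability of correct selection therefore still tends to 1 when $\sigma^2$ is replaced by any estimate that converges to it in probability.

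Both usual starting values satisfy the condition on $G_0$. A matrix $G_0$ drawn once from the uniform distribution has $A^\top G_0\ne0$ almost surely. Hung et al.\ \cite[Section 2.1]{Hung} start instead from $p_u$ leading eigenvectors of $R(I_q)$. Since $\beta(I_q)=q_0^*$, part (b) with $I_q$ and $q$ in place of $\hat B_u$ and $q_u$ shows that $\alpha(G_0)\to p_0^*$ in that case.

\section{Discussion}

Individual eigenvectors need not converge when population eigenvalues coincide, as the noise eigenvalues do, and the fractions in \eqref{D} can then diverge. The proof avoids both difficulties. It follows only the overlaps $\alpha(\hat a_i)$ and $\beta(\hat b_j)$, which converge regardless of ties, and it needs an upper bound on $D_n$ only at the true rank pair. The sampling scheme enters only through $\hat\Sigma\to\Sigma$, so the theorem also holds for stationary ergodic sequences with the same covariance matrix.

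The threshold $\sigma^2$ for $c$ cannot be lowered. Take $p=p_u=p_0^*=2$, $q=1$ and $\Sigma_U=\mathrm{diag}(\kappa,c)$ with $0<c<\min(\kappa,\sigma^2)$. Then $\hat\lambda_1\to\kappa+\sigma^2$ and $\hat\lambda_2\to c+\sigma^2$, and \eqref{cells} gives $S_n(1,1;\sigma^2)-S_n(2,1;\sigma^2)\to c-\sigma^2<0$, so the true pair is eventually rejected.

Like the theorem of Chung et al., our result concerns the first stage of 2SDR with fixed image dimensions. For the second stage they appeal to a separate consistency result for the generalized information criterion, which we have not revisited. If $p$ and $q$ grow with $n$, the error in \eqref{key} and the term $D_n(p_0^*,q_0^*)/n$ need not vanish, and further conditions would be required.

\end{document}
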